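# Inference on upward mobility without smoothness conditions

Claude

*Autonomous unpublished manuscript*

Upward mobility is the probability that a child's income rank exceeds the parent's by more than $\tau$, given that the parent's rank is at most $s$. Bhattacharya and Mazumder (2011) justified the bootstrap for this measure under smoothness and tail conditions. Assuming only random sampling and continuous marginals, we construct a confidence interval with at least nominal coverage for every distribution and every sample size. It contains one constant, depending only on the level, which we do not evaluate. Under a nondegeneracy condition, which includes $\tau>0$, we give a necessary and sufficient condition for bootstrap consistency. The new interval is then asymptotically equivalent to the bootstrap interval whenever the bootstrap is consistent. At every nondegenerate distribution, its length is optimal up to constant factors in length and sample size.

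KEYWORDS. Upward mobility, ranks, bootstrap, finite-sample coverage, efficiency.

JEL CLASSIFICATION. C12, C14, D31.

## 1. INTRODUCTION

Comparisons of intergenerational mobility across groups often rest on the upward mobility measure of Bhattacharya and Mazumder (2011). Inference on it is delicate because ranks must be estimated. A small error in the ranks reclassifies every family whose rank gain is near the threshold.

Their Lemma 1 and Proposition 2 handle this by Hadamard differentiability, assuming a differentiable joint density and tail bounds. Two questions remain. For which distributions does the bootstrap work? Can one be protected at all other distributions without losing precision where it does work? We answer both for random samples with continuous marginals, subject to the qualifications below.

First, the bootstrap is consistent if and only if mobility is approximately linear in its two thresholds over distances of order $n^{-1/2}$. The slopes need not converge or stay bounded, so the estimator may be slower than root-$n$. Every distribution with continuous marginals meets this linearity condition at almost all thresholds.

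Second, we construct an interval that is valid in finite samples for all such distributions, including those without a density. Whenever the bootstrap is consistent, this interval agrees with the bootstrap interval to first order, and no uniformly valid interval has a smaller asymptotic length. When the bootstrap fails, its length still matches a lower bound specific to the distribution at hand, up to constants.

Coverage needs no further assumption and includes $\tau=0$. The equivalence and the optimality statements are made under Condition N: $\tau$ is positive, mobility is neither zero nor one, and children of parents ranked above $s$ can reach every part of the distribution. The interval uses a constant whose existence we prove but whose value we do not compute.

Section 2 reviews earlier work, Section 3 defines the parameters, Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendixes.

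## 2. RELATED LITERATURE

For the whole population, upward mobility is the normalized copula measure of a region with a slanted edge. Segers (2012) treated the empirical copula on rectangles under continuity of the first partial derivatives. Radulović, Wegkamp, and Zhao (2017) treated integrands that are smooth or of bounded Hardy–Krause variation, and our indicator is neither. Chetverikov and Wilhelm (2023) studied rank–rank regressions. Lai, Shih, and Chen (2025) estimated upward mobility at an exact parental rank, under copula smoothness or a distribution regression model. For the measure studied here, we know of no earlier necessary condition for the bootstrap and no uniformly valid efficient interval.

Dümbgen (1993) and Fang and Santos (2019) characterized bootstrap consistency for directionally differentiable maps. With a Gaussian limit, the derivative must be linear. We borrow their idea that consistency forces local shifts to act as translations; see also Beran (1997). In our problem neither a directional derivative nor a rate of convergence is given, and monotonicity takes their place.

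Romano and Wolf (2000) combined finite-sample coverage with efficiency for a bounded mean. We pursue the same goal for a functional that need not be differentiable or root-$n$ estimable. Reserving some error probability for a nuisance parameter follows Berger and Boos (1994). Moving between standard and conservative critical values is familiar from Andrews and Cheng (2012). Our lower bounds use standard testing arguments, as in Low (1997), and a distribution-specific benchmark, as in Cai, Low, and Xia (2013).

## 3. PARAMETERS OF INTEREST

### 3.1 Upward mobility

Let $Y_0$ and $Y_1$ be parent and child income, with c.d.f.'s $F_0$ and $F_1$. Put $U=F_0(Y_0)$, $V=F_1(Y_1)$, and $D=V-U$. Let $X\in\{0,1\}$ mark a group of interest. Fix $\tau\ge0$ and $s>0$ with $s+\tau<1$, and define
$$p=P(X=1,\,U\le s),\qquad v=P(D>\tau\mid X=1,\,U\le s).$$
The case $X\equiv1$ is that of Proposition 2 in Bhattacharya and Mazumder (2011). Our model $\mathcal P$ consists of all laws with $F_0,F_1$ continuous and $p>0$.

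The difficulty of estimating $v$ will be described by
$$\rho(x)=x+P(X=1,\ U\le s,\ |D-\tau|\le x).$$

### 3.2 Local slopes

Throughout, $t=n^{-1/2}$. For $\theta\in[0,1]$ and any law $Q$ of $(U,V,X)$ on $[0,1]^2\times\{0,1\}$, let
$$f_\theta=X1\{U\le s\}(1\{D>\tau\}-\theta),\qquad M_Q(\tau',s')=E_Q\big[X1\{U\le s'\}(1\{D>\tau'\}-\theta)\big].$$
The effects of moving the thresholds are
$$A_Q(x,u)=\frac{M_Q(\tau-xt,u)-M_Q(\tau,u)}{t},\qquad B_Q(x,y)=\frac{M_Q(\tau-xt,s-yt)-M_Q(\tau,s)}{t}.$$
Define the slopes $m_Q(u)=A_Q(1,u)$ and $\kappa_Q=B_Q(0,1)$, and the scale $w_Q=1+m_Q(s)$. The function $m_Q$ is the distribution function of a finite measure on $[0,s]$. Departure from linearity is measured by
$$e_Q(k)=\int_0^s\sup_{|x|\le k}|A_Q(x,u)-xm_Q(u)|\,du+\sup_{|x|,|y|\le k}|B_Q(x,y)-xm_Q(s)-y\kappa_Q|.\tag{1}$$
Call $Q$ *$k$-flat* if $e_Q(k)\le e^{-k}w_Q$. This property becomes stronger as $k$ grows. Finally, let $\sigma_Q^2$ be the variance under $Q$ of
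$$\psi_Q=f_\theta+\int_{[0,s]}\big(1\{V\le u+\tau\}-1\{U\le u\}\big)\,dm_Q(u)+\kappa_Q1\{U\le s\}.\tag{2}$$

We also write $P$ for the law of $(U,V,X)$. Unless stated otherwise, $\theta=v$ and $f=f_v$, so that $Pf=0$. The symbols $m,\kappa,w,\psi,\sigma$ refer to $Q=P$, and they depend on $n$.

CONDITION L (local linearity). For every $k\ge1$, $e_P(k)/w\to0$ as $n\to\infty$.

CONDITION N (nondegeneracy). We have $\tau>0$, $0<v<1$, and $P(U>s,V\in J)>0$ for every interval $J\subset[0,1]$ of positive length.

## 4. ESTIMATION AND DISTRIBUTION THEORY

We observe $n$ independent draws from $P\in\mathcal P$. Let $P_n$ be the empirical law of the unobserved $(U_i,V_i,X_i)$. Let $\hat Q$ be that of $(\hat U_i,\hat V_i,X_i)$, where the ranks are computed from the empirical c.d.f.'s. The sample analogs of $p$ and $v$ under $\hat Q$ are $\hat p$ and $\hat v$, with $\hat v=0$ if $\hat p=0$. Thus $\hat Qf_\theta=\hat p(\hat v-\theta)$.

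A star denotes the nonparametric bootstrap, with ranks recomputed in the resample. Put $\mathbb G_n=\sqrt n(P_n-P)$ and $\mathbb G_n^*=\sqrt n(P_n^*-P_n)$.

### 4.1 The sample analog and the bootstrap

We call the bootstrap *consistent* if
$$\sup_x\big|\mathrm{Prob}^*(\hat v^*-\hat v\le x)-\mathrm{Prob}(\hat v-v\le x)\big|\to0\quad\text{in probability}.$$

PROPOSITION 1. *(i) Under Condition L,*
$$\sqrt n\,p(\hat v-v)=\mathbb G_n\psi+o_p(w),\qquad \sqrt n\,p(\hat v^*-\hat v)=\mathbb G_n^*\psi+o_p(w).$$
*If also $\liminf\sigma/w>0$, then $\sqrt n\,p(\hat v-v)/\sigma\to N(0,1)$ in law and the bootstrap is consistent.*

*(ii) Under Condition N, $\liminf\sigma/w>0$, and the bootstrap is consistent if and only if Condition L holds.*

PROPOSITION 2. *Take any law with continuous marginals. For almost every $\tau\in(0,1)$, and almost every $s\in(0,1-\tau)$ with $p>0$, Condition L holds, $w$ is bounded, and $\sigma$ has a limit $\sigma_0\ge0$. At these thresholds $\sqrt n(\hat v-v)$ converges in law to $N(0,\sigma_0^2/p^2)$. So does $\sqrt n(\hat v^*-\hat v)$, conditionally on the data, in probability.*

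The proofs are in Appendix B.

### 4.2 An interval with guaranteed coverage

Fix $\alpha\in(0,1/3)$. Let $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal c.d.f., and set
$$r_\alpha=\sqrt{\tfrac12\log(12/\alpha)},\qquad \hat\gamma=3r_\alpha+1+\sqrt n\,\hat Q\big(X=1,\ U\le s,\ |D-\tau|\le2r_\alpha t\big).$$
For each $\theta$, let $\hat\sigma(\theta)=\sigma_{\hat Q}$. Let $\hat k(\theta)$ be the largest integer $k\in[1,\sqrt{\log n}]$ for which $\hat Q$ is $k$-flat, or 1 if there is none. Given a constant $k_0\ge1$, let $\hat I$ be the smallest closed interval containing all $\theta\in[0,1]$ such that
$$\sqrt n\,\hat p\,|\hat v-\theta|\le z\hat\sigma(\theta)+\hat\gamma\min\{1,\ k_0/\hat k(\theta)\}.\tag{3}$$
The last term is an allowance for nonlinearity. It shrinks as the data show linearity over a wider range.

PROPOSITION 3. *There is a $k_0$, depending only on $\alpha$, for which the following hold.*

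*(i) $\mathrm{Prob}(v\in\hat I)\ge1-\alpha$ for every $n$ and every $P\in\mathcal P$.*

*(ii) For each $\epsilon>0$ there is a $K=K(\alpha,\epsilon)$ such that, for every $P\in\mathcal P$,*
$$\liminf_n\mathrm{Prob}\big(|\hat I|\le K\rho(K/\sqrt n)/p\big)\ge1-\epsilon.$$

*(iii) If Condition L holds, $0<v<1$, and $\liminf\sigma/w>0$, then the endpoints of $\hat I$ are*
$$\hat v\pm(1+o_p(1))\frac{z\sigma}{p\sqrt n}.$$

The proof is in Appendix C. By Proposition 1, part (iii) applies whenever Condition N holds and the bootstrap is consistent. The symmetric bootstrap interval then has the same expansion, so the coverage guarantee has no first-order cost.

### 4.3 Lower bounds on length

Call intervals $I_n$ *honest* if $\liminf_n\inf_{P\in\mathcal P}\mathrm{Prob}(v\in I_n)\ge1-\alpha$.

PROPOSITION 4. *Let $I_n$ be honest and let $P\in\mathcal P$.*

*(i) Under Condition N there is a $c>0$, depending only on $P,\tau,s,\alpha$, such that*
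$$\liminf_n\mathrm{Prob}\big(|I_n|\ge c\rho(c/\sqrt n)\big)\ge1-3\alpha.$$

*(ii) Under the assumptions of Proposition 3(iii), if $\mathrm{Prob}\big(|I_n|\le2\lambda\sigma/(p\sqrt n)\big)\to1$, then $\lambda\ge z$.*

The proof is in Appendix D. The two parts match parts (ii) and (iii) of Proposition 3.

## 5. EXAMPLES

Let $X\equiv1$, $\tau>0$, and $V=U+Z \bmod 1$. Here $Z$ is independent of $U$ and has c.d.f. $H$, with a positive density on $(0,1)$. Condition N holds, and for $\tau'>0$ with $u+\tau'<1$,
$$P(U\le u,D>\tau')=\int_0^uH(1-x)\,dx-uH(\tau').$$
Condition L therefore says that $t^{-1}\{H(\tau)-H(\tau-xt)\}$ is linear in $x$ up to $o(w)$, locally uniformly. Consider the density of $Z$ at $\tau+d$ for small $d$.

If it is proportional to $2+\sin\log\log(1/|d|)$, mobility has no one-sided derivative in $\tau$. Condition L holds nonetheless, by slow variation, so the bootstrap is consistent. The bootstrap is also consistent for a density proportional to $\log(1/|d|)$, where the estimation error has order $\log n/\sqrt n$.

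If the density has a finite jump at $d=0$, the bootstrap fails, while $\hat I$ is valid and has length of order $n^{-1/2}$. If it is proportional to $|d|^{-1/2}$, the bootstrap fails again, and $\hat I$ attains the optimal order $n^{-1/4}$.

## 6. CONCLUDING THOUGHTS

Valid inference on upward mobility needs no smoothness. Under nondegeneracy, it can also be as precise as the bootstrap wherever the bootstrap works.

Proposition 3(iii) shows what is attainable in the limit. Our constants are crude, and the allowance in (3) vanishes very slowly. The proofs also show that the explicit interval $\hat v\pm\hat\gamma/(\hat p\sqrt n)$, which does not involve $k_0$, has properties (i) and (ii). A practical calibration of (3) remains open. So do a necessary condition at $\tau=0$ and the treatment of continuous covariates.

## APPENDIXES WITH PROOFS

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Appendix A and depend only on $\alpha$ in Appendix C. We write $\pi=P(X=1,U\le s,D=\tau)$.

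## APPENDIX A

### Probability bounds

A *rectangle* is a set $\{X=1,U\in J,D\in J'\}$ or $\{U\in J\}$, with $J,J'$ intervals. We use the following consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)). There is an absolute $C_0$ such that the empirical law $Q_n$ of $n\ge2$ draws from any $Q$ satisfies, with probability at least $1-1/n$,
$$\big|\sqrt{Q_n(R)}-\sqrt{Q(R)}\big|\le C_0t\sqrt{\log n}\quad\text{for all rectangles }R.$$
Call two laws *close* if they satisfy this inequality with $2C_0$. Then $P_n$ and $P_n^*$ are both close to $P$ with probability tending to 1.

Call $Q$ *spread* if $Q(U\in J)\le2|J|+t^{3/2}$ for every interval $J$. The laws $P$ and $\hat Q$ are spread. So is every law close to $P$, once $n$ exceeds an absolute constant. A spread law has $|\kappa_Q|\le3$ and $|\psi_Q|\le Cw_Q$.

Let $a_n(u)=\mathbb G_n1\{U\le u\}$ and $b_n(u)=\mathbb G_n1\{V\le u\}$. Then $\hat U_i=U_i+ta_n(U_i)$ and $\hat V_i=V_i+tb_n(V_i)$. For functions on $[0,1]$, define
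$$\|a\|_*=\sup|a|+\sup_{u,u'}\frac{|a(u)-a(u')|}{(|u-u'|+t)^{1/4}}.$$
By Komlós, Major, and Tusnády (1975), $a_n$ can be coupled with a Brownian bridge so that their uniform distance exceeds $t(C\log n+x)$ with probability at most $Ce^{-cx}$. The bridge's $1/4$-Hölder norm has a Gaussian tail by Fernique's theorem. Since $\|\cdot\|_*\le3t^{-1/4}\|\cdot\|_\infty$, we obtain $\mathrm{Prob}(\|a_n\|_*>x)\le Ce^{-cx}$, and likewise for $b_n$.

Let $\Omega_k$ be the event that $P_n$ is close to $P$ and $\|a_n\|_*+\|b_n\|_*\le k/4$. Then
$$\mathrm{Prob}(\Omega_k^c)\le Ce^{-ck}\qquad(1\le k\le\sqrt{\log n}).\tag{4}$$

Given the data, the bootstrap process $a_n^*$ is distributed as a uniform empirical process composed with $u\mapsto u+ta_n(u)$. This composition multiplies $\|\cdot\|_*$ by at most $(1+2\sup|a_n|)^{1/4}$. Hence $\|a_n^*\|_*+\|b_n^*\|_*=O_p(1)$. Since ranks move by $O_p(t)$ and $U$ is uniform, both $\hat p$ and $\hat p^*$ equal $p+O_p(t)$.

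### Stability of local linearity

Fix a *reference pair* $(m,\kappa)$, consisting of the distribution function of a finite measure on $[0,s]$ and a real number, and put $w=1+m(s)$. The pair is arbitrary in (5) and Lemma 1. Afterward it is that of $P$ unless we say otherwise.

Define $\Delta_Q(k)$ by (1), with $(m,\kappa)$ in place of $(m_Q,\kappa_Q)$. For $k\ge1$, each of $\int_0^s|m_Q-m|$, $|w_Q-w|$, and $|\kappa_Q-\kappa|$ is at most $\Delta_Q(k)$. Consequently
$$e_Q(k)\le(1+3k)\Delta_Q(k).\tag{5}$$
Also define
$$\Lambda(a,b)=\int_{[0,s]}\{b(u+\tau)-a(u)\}\,dm(u)+\kappa a(s),$$
$$S_k=\{|U-s|\le kt\}\cup\{X=1,\ U\le s,\ \tau-kt<D\le\tau+kt\}.$$
In both lemmas below, $k$ exceeds a large absolute constant and $k\le\sqrt{\log n}$. In particular, $t\le e^{-k^2/2}$.

LEMMA 1. *Let $Q$ be spread.*

*(i) If $\Delta_Q(k)\le w$, then $Q(S_k)\le Ckwt$, and every $Q'$ close to $Q$ satisfies $\Delta_{Q'}(k)\le\Delta_Q(k)+we^{-k}$.*

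*(ii) Suppose $\Delta_Q(k)\le2we^{-k}$ and $\|a\|_*+\|b\|_*\le k/4$. Let $(U,V,X)\sim Q$ and $(U',V',X)\sim Q'$, where $(U'-U,V'-V)$ equals either $t(a(U),b(V))$ or $t(a(U'),b(V'))$. Then*
$$|t^{-1}(Q'f-Qf)-\Lambda(a,b)|\le we^{-k/6},\qquad\Delta_{Q'}(k/4)\le we^{-k/6}.$$

PROOF. (i) The first part of $S_k$ has mass at most $5kt$. The second has mass $t\{B_Q(k,0)-B_Q(-k,0)\}\le4kwt$.

For $|x|,|y|\le k$, each of $tA_Q(x,u)$ and $tB_Q(x,y)$ is a linear combination, with coefficients in $[-1,1]$, of the masses of at most three rectangles inside $S_k$. Passing to $Q'$ therefore changes $A_Q$ and $B_Q$ by at most $C\sqrt{kwt\log n}+Ct\log n$. This is at most $wn^{-1/5}\le we^{-k}/2$.

(ii) Put $h(u)=b(u+\tau)-a(u)$, $\delta=e^{-4k/5}$, $\eta=ke^{-k/5}$, and
$$\varepsilon(u)=\sup_{|x|\le k}|A_Q(x,u)-xm(u)|.$$
Divide $[0,s]$ into right-closed cells using a grid of spacing $\delta$. Averaging over the offset of the grid shows that its points $u_j\in(0,s)$ can be chosen with
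$$\sum_j\varepsilon(u_j)\le\delta^{-1}\int_0^s\varepsilon\le\eta w.$$
Also $\varepsilon(s)\le2we^{-k}$, because $A_Q(x,s)=B_Q(x,0)$. On each cell, let $\bar h$ be the value of $h$ at the right endpoint. Then $|\bar h-h|\le\eta$.

Let $D'=V'-U'$ and $|x|,|y|\le k/4$. On $\{U\le s\}$,
$$1\{D+t(\bar h(U)+x-\eta)>\tau\}\le1\{D'+tx>\tau\}\le1\{D+t(\bar h(U)+x+\eta)>\tau\}.\tag{6}$$
Indeed, all three indicators agree if $|D-\tau|>kt$. Otherwise the norm bound gives $|D'-D-t\bar h(U)|\le t(k/4)(\delta+3kt)^{1/4}\le t\eta$.

Define
$$N(x,u)=t^{-1}E\big[X1\{U\le u\}(1\{D'+tx>\tau\}-1\{D>\tau\})\big].$$
Integrate (6) cell by cell. Each cell contributes a difference of two values of $A_Q$, with first argument in $[-k,k]$. Hence, for $u\le s$,
$$\Big|N(x,u)-\int_{[0,u]}(h+x)\,dm\Big|\le4\eta w+\varepsilon(u).\tag{7}$$

The quantity $A_{Q'}(x,u)$ differs from $N(x,u)-N(0,u)$ only in having $U'$ in place of $U$. The difference is at most $t^{-1}Q(S_k\cap\{|U-u|\le kt\})$, whose integral over $u$ is at most $Ck^2wt$. Together with (7), this bounds the first term of $\Delta_{Q'}(k/4)$ by $C\eta w$.

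For the second term, write
$$M_{Q'}(\tau-xt,s-yt)-M_Q(\tau,s)=tN(x,s)+E\big[X(1\{U'+ty\le s\}-1\{U\le s\})(1\{D'+tx>\tau\}-v)\big].$$
We make two replacements in the expectation.

First replace $U'$ by $U+ta(s)$. This matters only if $|U+t(a(s)+y)-s|\le\eta t$, an event of mass at most $5\eta t$.

Then replace $D'+tx$ by $D$. This matters only on $\{X=1,\ s-kt<U\le s+kt,\ \tau-kt<D\le\tau+kt\}$. That set has mass
$$t\{B_Q(k,-k)-B_Q(k,k)-B_Q(-k,-k)+B_Q(-k,k)\}\le4t\Delta_Q(k).$$

The expectation has now become $tB_Q(0,a(s)+y)$. Using (7) at $u=s$, we obtain
$$\big|t^{-1}\{M_{Q'}(\tau-xt,s-yt)-M_Q(\tau,s)\}-\Lambda(a,b)-xm(s)-y\kappa\big|\le C\eta w.$$
The case $x=y=0$ gives the first claim. Subtracting that case bounds the second term of $\Delta_{Q'}(k/4)$ by $C\eta w$. Finally, $C\eta\le e^{-k/6}$ for large $k$. □

LEMMA 2. *(i) On $\Omega_k$, if either of $P$ and $\hat Q$ is $k$-flat, then the other is $(k/7)$-flat.*

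*(ii) If $P$ is $k$-flat, then outside an event of probability at most $Ce^{-ck}$,*
$$|\sqrt n\,\hat Qf-\mathbb G_n\psi|+|w_{\hat Q}-w|+|\hat\sigma(v)-\sigma|\le Cwe^{-k/12}.$$

PROOF. Work on $\Omega_k$. If $P$ is $k$-flat, Lemma 1(i) gives $\Delta_{P_n}(k)\le2we^{-k}$. Lemma 1(ii), applied from $P_n$ to $\hat Q$, then gives
$$\Delta_{\hat Q}(k/4)\le we^{-k/6},\qquad|\sqrt n\,\hat Qf-\mathbb G_nf-\Lambda(a_n,b_n)|\le we^{-k/6}.\tag{8}$$

If instead $\hat Q$ is $k$-flat, take its slopes as the reference pair. Apply the second form of Lemma 1(ii) from $\hat Q$ to $P_n$, with $(a,b)=-(a_n,b_n)$. Then apply Lemma 1(i) at $k/4$. This gives $\Delta_P(k/4)\le2w_{\hat Q}e^{-k/6}$.

In both directions the two scales are within a factor of 2, so (5) proves (i).

For (ii), note that $\mathbb G_nf+\Lambda(a_n,b_n)=\mathbb G_n\psi$. So (8) handles the first two terms.

For the third, the integral in (2) equals $g_Q(U)-g_Q(V-\tau)$, where $g_Q(x)$ is the $m_Q$-measure of $[0,s]\cap(-\infty,x)$. The functions $g_P$ and $g_{\hat Q}$ are monotone and bounded by $2w$. By (8), their $L^1[-1,1]$ distance is at most $2we^{-k/6}$.

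The sample ranks run through the points $j/n$ and lie within $kt$ of the true ranks. Riemann sums of monotone functions therefore give
$$\frac1n\sum_i|g_{\hat Q}(\hat U_i)-g_P(U_i)|\le2we^{-k/6}+Ckwt,$$
and likewise for $V-\tau$. The functions $f$ and $1\{U\le s\}$ change only at points of $S_k$, and $P_n(S_k)\le Ckwt$. Also $|\kappa_{\hat Q}-\kappa|\le we^{-k/6}$.

Thus $\psi_{\hat Q}(\hat U_i,\hat V_i,X_i)-\psi(U_i,V_i,X_i)$ has mean absolute value at most $Cwe^{-k/6}$. It is bounded by $Cw$, so its root mean square is at most $Cwe^{-k/12}$. Finally, Chebyshev's inequality gives $|\mathrm{Var}_{P_n}\psi-\sigma^2|\le w^2n^{-1/4}$ outside an event of probability $Ct$. These two bounds and (4) prove (ii). □

## APPENDIX B

### Proof of Proposition 1(i)

Under Condition L there are $k_n\to\infty$, with $k_n\le\sqrt{\log n}$, such that $P$ is $k_n$-flat for large $n$. Lemma 2 gives $\sqrt n\,\hat p(\hat v-v)=\mathbb G_n\psi+o_p(w)$.

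Now apply Lemma 1(i) from $P$ to $P_n^*$, and Lemma 1(ii) with $Q=P_n^*$ and $(a,b)=(a_n+a_n^*,b_n+b_n^*)$. This gives
$$\sqrt n\,\hat p^*(\hat v^*-v)=(\mathbb G_n+\mathbb G_n^*)\psi+o_p(w).$$
Both right-hand sides are $O_p(w)$, so $\hat p$ and $\hat p^*$ may be replaced by $p$. Subtraction gives the second expansion.

If $\liminf\sigma/w>0$, then $\psi/\sigma$ is uniformly bounded for large $n$, and its sample variance tends to 1. The Berry–Esseen theorem, applied unconditionally and conditionally, finishes the proof. □

### Proof of Proposition 2

Let $G(\tau',u)=P(X=1,U\le u,D>\tau')$. By Lebesgue's theorem on monotone functions, almost every $\tau$ is a point of differentiability of $G(\cdot,u)$ for all rational $u\in[0,1]$. Fix such a $\tau$ and write the derivative as $-m_0(u)$. Extend the bounded nondecreasing function $m_0$ monotonically to $[0,1]$.

Monotonicity in $u$ gives $A_P(x,u)\to xm_0(u)$ at continuity points of $m_0$. Monotonicity in $x$ makes the convergence uniform on $|x|\le k$.

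Almost every $s$ is a continuity point of $m_0$ at which $G(\tau,\cdot)$ and $P(X=1,U\le\cdot)$ are differentiable. At such an $s$, $B_P(0,y)\to y\kappa_0$ locally uniformly, for some $\kappa_0$. For $|x|,|y|\le k$ and rationals $u'<s<u''$, eventually
$$|B_P(x,y)-A_P(x,s)-B_P(0,y)|\le t^{-1}P(X=1,\ u'<U\le u'',\ \tau-kt<D\le\tau+kt).$$
The right side tends to $2k\{m_0(u'')-m_0(u')\}$, which can be made arbitrarily small.

Dominated convergence now gives $e_P(k)\to0$. Moreover $w$ is bounded, and $\psi$ converges boundedly almost surely. Proposition 1(i) and the central limit theorems for the mean and its bootstrap give the remaining claims. □

### Nondegeneracy

Give $\mathbb E=\mathbb R\times C[0,s]\times\mathbb R$ the maximum norm. Let $W_n=(\mathbb G_nf,h_n,a_n(s))$, where $h_n$ interpolates $u\mapsto b_n(u+\tau)-a_n(u)$ linearly on a grid of mesh at most $t$. The interpolation error is $O_p(t^{1/4})$. Define $W_n^*$ in the same way from $\mathbb G_n^*$.

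By Donsker's theorem and its bootstrap version (Van der Vaart and Wellner (1996, Theorem 3.6.1)), $W_n$ converges in law to a centered Gaussian element $W$ of $\mathbb E$. The conditional law of $W_n^*$ converges in probability to the same limit.

For bounded $\ell(U,V,X)$ with mean zero, put
$$a_\ell(u)=E[\ell1\{U\le u\}],\quad b_\ell(u)=E[\ell1\{V\le u\}],\quad\Gamma\ell=\big(E[\ell f],\ b_\ell(\cdot+\tau)-a_\ell,\ a_\ell(s)\big).$$

LEMMA 3. *Under Condition N, $\liminf\sigma/w>0$, the range of $\Gamma$ is dense in $\mathbb E$, and $W$ has full support. The laws of $W$ and $W+\Gamma\ell$ are within $\|\ell\|_2$ in total variation.*

PROOF. A continuous linear functional on $\mathbb E$ is a triple $\nu=(\lambda,\mu,\kappa')$, with $\mu$ a signed measure. Define $\psi^\nu$ by (2), with $(\lambda f,\mu,\kappa')$ in place of $(f_\theta,dm_Q,\kappa_Q)$.

Suppose $\psi^\nu$ is almost surely constant. On $\{U>s\}$ it equals $\mu([V-\tau,\infty))$. This function of $V$ is left-continuous and vanishes for $V>s+\tau$. By Condition N it vanishes on all of $(0,1]$, and $\tau>0$ then gives $\mu=0$. Next, $\lambda f+\kappa'=0$ on $\{U\le s\}$, where $f$ takes both values $1-v$ and $-v$ with positive probability. Hence $\nu=0$.

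We have $\psi/w=\psi^\nu$ for $\nu=(1,dm,\kappa)/w$. These triples satisfy $\mu\ge0$, $\lambda+\mu[0,s]=1$, and $|\kappa'|\le\lambda$. Every subsequence thus has a further subsequence converging weakly to a nonzero triple. Along it $\psi^\nu$ converges boundedly almost surely, because the marginals are continuous. This proves $\liminf\sigma/w>0$.

Finally, $\nu(\Gamma\ell)=\mathrm{Cov}(\ell,\psi^\nu)$ and $\mathrm{Var}\,\nu(W)=\mathrm{Var}\,\psi^\nu$. The Hahn–Banach theorem gives density. By Cauchy–Schwarz, $\Gamma\ell$ has Cameron–Martin norm at most $\|\ell\|_2$. The remaining claims follow from two standard facts (Bogachev (1998)): the support of a centered Gaussian law is the closure of its Cameron–Martin space, and a shift changes the law in total variation by at most its Cameron–Martin norm. □

For $\omega=(\zeta,h,y)$ with $h$ bounded and Borel, define
$$\Psi_n(\omega)=\zeta+t^{-1}E\big[X1\{U+ty\le s\}(1\{D+th(U\wedge s)>\tau\}-v)\big].$$
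This function vanishes at 0, is nondecreasing in $h$, and is 1-Lipschitz in $y$. So, with $\iota=(3,1,0)$,
$$\|\omega'-\omega\|\le r\quad\Longrightarrow\quad\Psi_n(\omega-r\iota)\le\Psi_n(\omega')\le\Psi_n(\omega+r\iota).\tag{9}$$
Under Condition N, Lemma 3 lets us fix $\ell_0$ with $\|\Gamma\ell_0-2\iota\|\le1$.

### Proof of Proposition 1(ii)

Sufficiency follows from part (i) and Lemma 3. Suppose now that the bootstrap is consistent. Put $T_n=\sqrt n\,p(\hat v-v)$ and $T_n^*=\sqrt n\,p(\hat v^*-v)$. There are four steps.

Step 1. $T_n$ and $T_n^*$ are approximated by $\Psi_n$, and $\pi=0$.

Step 2. Shifting $W$ asymptotically translates the law of $\Psi_n(W)$.

Step 3. After rescaling, $\Psi_n$ has Lipschitz subsequential limits.

Step 4. These limits are linear, and Condition L follows.

*Proving Step 1.* We claim that, for each $r>0$,
$$\Psi_n(W_n-r\iota)-\xi_n\le T_n\le\Psi_n(W_n+r\iota)+\xi_n,\tag{10}$$
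where $\xi_n=O_p(1)$, and $\xi_n=o_p(1)$ if $\pi=0$. The same holds for $T_n^*$, with $W_n+W_n^*$ in place of $W_n$.

By tightness, we may restrict attention to $\|a_n\|_*+\|b_n\|_*\le K$. Let $\bar h$ be a step approximation to $h_n$ on a fixed finite partition. If the partition is fine enough, depending on $K$ and $r$, then for large $n$ the argument for (6) bounds $f(\hat U_i,\hat V_i,X_i)$ above by the value at $(U_i,V_i,X_i)$ of
$$f^+=X1\{U+ta_n(s)\le s\}\big(1\{D+t(\bar h(U\wedge s)+r/4)>\tau\}-v\big)+1\{|U+ta_n(s)-s|\le rt/4\}.$$
We have $\mathbb G_nf+\sqrt nPf^+\le\Psi_n(W_n+r\iota)$.

The difference $f^+-f$ is a bounded linear combination of the indicators of a bounded number of rectangles, each of mass at most $\pi+o(1)$. Rectangles form a Donsker class. So $\mathbb G_n(f^+-f)$ is $O_p(1)$, and by asymptotic equicontinuity it is $o_p(1)$ if $\pi=0$. The lower bound is symmetric.

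This proves (10) with $\hat p$ in place of $p$. Changing $\hat p$ to $p$ costs $O_p(|\hat v-v|)$. That is $o_p(1)$ if $\pi=0$, since $t\Psi_n$ then tends to zero uniformly on bounded sets. For $T_n^*$, repeat the argument with $\mathbb G_n+\mathbb G_n^*$.

Suppose $\pi>0$. Uniformly on bounded sets, $t\Psi_n\ge-o(1)$. Moreover $t\Psi_n=\pi+o(1)$ if $h>0$, and $t\Psi_n=o(1)$ if $h\le0$. Hence $\mathrm{Prob}(\hat v-v\le-\pi/(2p))\to0$.

By full support, the event $\{\min h_n>1,\ \max(h_n+h_n^*)<-1\}$ has probability bounded away from zero for large $n$. On it, $\hat v^*-\hat v=-\pi/p+o_p(1)$. This contradicts consistency, so $\pi=0$.

Since $r$ is arbitrary and $\Psi_n$ has slope 1 in $\zeta$, (10) now holds without $\xi_n$, with probability tending to 1.

*Proving Step 2.* Let $H_n(\omega;\cdot)$ be the c.d.f. of $\Psi_n(\omega+W)$. If $\|\omega'-\omega\|\le r$, two applications of (9) give
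$$\Psi_n(\omega'+W)\le\Psi_n(\omega+W+r\Gamma\ell_0).$$
By Lemma 3 and symmetry, with $C_1=\|\ell_0\|_2$,
$$\sup_x|H_n(\omega;x)-H_n(\omega';x)|\le C_1\|\omega-\omega'\|.\tag{11}$$
Shifting $\zeta$ shows that $H_n(0;\cdot)$ is also $C_1$-Lipschitz.

The laws of $W_n$ converge to that of $W$ in the Prokhorov metric. So (9)–(11) give, uniformly in $x$,
$$\mathrm{Prob}(T_n\le x)\le H_n(-2r\iota;x)+o(1)\le H_n(0;x)+6C_1r+o(1),$$
and a matching lower bound. In the same way, $\mathrm{Prob}^*(T_n^*\le x)=H_n(W_n;x)+o_p(1)$ uniformly in $x$. Consistency therefore implies
$$\sup_x|H_n(W_n;x+T_n)-H_n(0;x)|\to0\quad\text{in probability}.$$

Fix $\omega\in\mathbb E$ and $r>0$. By full support, the event $\|W_n-\omega\|<r$ has probability bounded away from zero for large $n$. It thus contains an outcome at which the last supremum is below $r$ and (10) holds without $\xi_n$. Take the value of $T_n$ at that outcome, and let $r$ decrease slowly with $n$. By (9) and (11), we obtain numbers $\chi_n(\omega)$ and $r_n=r_n(\omega)\to0$ with
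$$\sup_x|H_n(\omega;x+\chi_n(\omega))-H_n(0;x)|\to0,\qquad\Psi_n(\omega-r_n\iota)\le\chi_n(\omega)\le\Psi_n(\omega+r_n\iota).\tag{12}$$
We may take $\chi_n(0)=0$.

*Proving Step 3.* Let $q_n>0$ be the interquartile range of $H_n(0;\cdot)$. Covering the interquartile interval by intervals of length $|d|$ shows that
$$\sup_x|H_n(0;x+d)-H_n(0;x)|\ge\tfrac14\min(1,|d|/q_n).$$
Combining this with (11) and (12) gives
$$\limsup_n|\chi_n(\omega)-\chi_n(\omega')|/q_n\le4C_1\|\omega-\omega'\|.$$
This holds first for $\|\omega-\omega'\|<1/(4C_1)$, and then for all pairs by subdividing the segment between them.

Since $\mathbb E$ is separable, every subsequence has a further one along which $\chi_n/q_n$ converges pointwise to a Lipschitz function $\Psi$. For each $r>0$, eventually $\chi_n(\omega-r\iota)\le\Psi_n(\omega)\le\chi_n(\omega+r\iota)$. Hence $\Psi_n/q_n\to\Psi$ pointwise, and by (9) uniformly on compact sets. The limit is not identically zero, because $\Psi_n(W)/q_n$ has interquartile range 1.

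*Proving Step 4.* By (12), $\Psi(\omega+W)-\Psi(\omega)$ has the law of $\Psi(W)$ for every $\omega$. This law has finite variance $\varsigma^2$, since $\Psi$ is Lipschitz.

Let $W'$ be an independent copy of $W$, and put $Y=\Psi(W+W')$. Then $Y-\Psi(W)$ is independent of $W$ and distributed as $\Psi(W)$. The same is true with $W'$ in place of $W$. So $Y$ has variance $2\varsigma^2$, and covariance $\varsigma^2$ with each of $\Psi(W)$ and $\Psi(W')$. Therefore $Y-\Psi(W)-\Psi(W')$ has mean zero and variance zero.

By continuity and full support, $\Psi$ is additive, and hence linear:
$$\Psi(\zeta,h,y)=\lambda\zeta+\int h\,d\mu+\kappa'y.$$
Here $\lambda=\lim1/q_n$, $\mu\ge0$, and $|\kappa'|\le\lambda$. Since $\Psi\ne0$, we get $w/q_n\to\lambda+\mu[0,s]>0$.

Now $B_P(x,y)=\Psi_n(0,x,y)$, so the second term of $e_P(k)$ is $o(q_n)$. Also $A_P(x,u)=\Psi_n(0,x1_{[0,u]},0)$. Bracketing the indicator by continuous functions gives $A_P(x,u)/q_n\to x\mu[0,u]$ whenever $\mu\{u\}=0$. By monotonicity, this convergence is uniform on $|x|\le k$ and is dominated by $\{B_P(k,0)-B_P(-k,0)\}/q_n=O(1)$. So the first term of $e_P(k)$ is also $o(q_n)$.

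Every subsequence thus has a further one along which $e_P(k)/w\to0$. This is Condition L. □

## APPENDIX C

### Proof of Proposition 3(i)

Each of $\sup|a_n|$ and $\sup|b_n|$ exceeds $r_\alpha$ with probability at most $2e^{-2r_\alpha^2}=\alpha/6$ (Massart (1990)). By Hoeffding's inequality, so does $|\mathbb G_nf|$.

Suppose none of the three exceeds $r_\alpha$. Then estimating the ranks changes $f$ only if $|\hat U_i-s|\le r_\alpha t$, or if $X_i=1$, $\hat U_i\le s$, and $|\hat V_i-\hat U_i-\tau|\le2r_\alpha t$. Each change is at most 1. Hence
$$\mathrm{Prob}\big(|\sqrt n\,\hat Qf|\le\hat\gamma\big)\ge1-\alpha/2.\tag{13}$$

Let $k_1$ be a large integer depending only on $\alpha$, and put $k_0=7(k_1+1)$. Let $k$ be the largest integer in $[1,\sqrt{\log n}]$ for which $P$ is $k$-flat, or 0 if there is none. Put $j=\max(k,k_1)$. Then
$$\hat k(v)<7(j+1)\quad\text{on }\Omega_j.\tag{14}$$
Otherwise $7(j+1)\le\sqrt{\log n}$, and Lemma 2(i) on $\Omega_{7(j+1)}\supset\Omega_j$ would make $P$ $(j+1)$-flat.

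*Case $k\le k_1$.* If $\sqrt{\log n}\le k_0$, then $\hat k(v)\le k_0$ surely. Otherwise (4) and (14) give $\hat k(v)\le k_0$ with probability at least $1-\alpha/2$. On that event the right side of (3) is at least $\hat\gamma$, and (13) gives the required coverage.

*Case $k>k_1$.* Outside an event of probability $Ce^{-ck}$, we have $\hat k(v)\le14k$ and the bound in Lemma 2(ii). Since $\hat\gamma\ge w_{\hat Q}\ge w/2$, the allowance in (3) is at least $w/(28k)$. For large $k_1$, half of it absorbs the errors in Lemma 2(ii). Therefore
$$\mathrm{Prob}(v\notin\hat I)\le Ce^{-ck}+\mathrm{Prob}\big(|\mathbb G_n\psi|>z\sigma+w/(56k)\big).$$

If $\sigma\le we^{-k}$, Chebyshev's inequality bounds the last probability by $(56k)^2e^{-2k}$. Otherwise $we^{-k}<\sigma\le Cw$, and the Berry–Esseen theorem bounds it by
$$2\{1-\Phi(z+c/k)\}+Ce^kt\le\alpha-c/k+Ce^{-k}.$$
In either case the total is at most $\alpha$ once $k_1$ is large. The choice of $k_1$ does not involve $n$, $P$, $\tau$, or $s$. □

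### Proof of Proposition 3(ii) and (iii)

Since $\hat\sigma(\theta)\le Cw_{\hat Q}\le C\hat\gamma$, we have $|\hat I|\le Ct\hat\gamma/\hat p$. If $\sup|a_n|$ and $\sup|b_n|$ are at most $K'$, then
$$t\hat\gamma\le(3r_\alpha+1)t+P_n\big(X=1,\ U\le s+K't,\ |D-\tau|\le2(r_\alpha+K')t\big).$$
The right side has mean at most $K''\rho(K''t)$, where $K''$ depends only on $K'$ and $\alpha$. Massart's bound, Markov's inequality, and $\hat p\to p$ give (ii).

For (iii), note that $tB_P(x,0)\to\pi$ for every $x>0$. Comparing $x=1$ with $x=2$ shows that Condition L forces $\pi=0$, so $wt\to0$. Condition L also gives $\rho(Kt)=O(wt)$ for each $K$. Thus $\hat\gamma=O_p(w)$ and $\hat v-v=O_p(wt)$. With probability tending to 1, $\hat I$ lies within $\epsilon_n=\sqrt{wt}$ of $v$.

By Lemma 2 with $k=k_n\to\infty$, at $\theta=v$ we have $\hat\sigma(v)=\sigma+o_p(w)$, and $e_{\hat Q}(k)/w_{\hat Q}\to0$ in probability for each fixed $k$.

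Moving $\theta$ by at most $\epsilon_n$ leaves $A_{\hat Q}$ and $w_{\hat Q}$ unchanged. Because $\hat Q$ is spread, it changes $e_{\hat Q}(k)$ by at most $Ck\epsilon_n$ and $\hat\sigma$ by at most $C\epsilon_n$.

So, uniformly on $|\theta-v|\le\epsilon_n$, $\hat k(\theta)\to\infty$ in probability, and the right side of (3) is $z\sigma+o_p(w)$. Since $\liminf\sigma/w>0$ and $0<v<1$, this proves (iii). □

## APPENDIX D

### Proof of Proposition 4

For bounded $\ell$ with mean zero and fixed $\beta$, let $P_\beta$ have density $1+\beta t\ell$ with respect to $P$. For large $n$ it belongs to $\mathcal P$. Write $p_\beta,v_\beta$ for its parameters, and note that $p_\beta\to p$. The likelihood ratio of the sample has second moment at most $\exp(\beta^2E\ell^2)$.

The ranks under $P_\beta$ are $U'=U+\beta ta_\ell(U)$ and $V'=V+\beta tb_\ell(V)$, where $a_\ell$ and $b_\ell$ are Lipschitz with constant $\sup|\ell|$. With $f'=f(U',V',X)$ and expectations taken under $P$,
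$$\sqrt n\,p_\beta(v_\beta-v)=t^{-1}Ef'+\beta E[\ell f]+\beta E[\ell(f'-f)].\tag{15}$$
The last term is $O(\rho(Kt))$ for some $K$, and $\rho(Kt)\to\pi$.

*Part (i).* Take $\ell=\ell_0$. Fix $\beta>0$ so small that the laws of the sample under $P_{\pm\beta}$ are within $\alpha/2$ of that under $P$ in total variation.

Let $h$ be the middle component of $\Gamma\ell_0$. Where $|D-\tau|=O(t)$ and $U\le s+O(t)$, we have $V'-U'=D+\beta th(U\wedge s)+O(t^2)$. Where $|U-s|=O(t)$, we have $U'=U+\beta ta_\ell(s)+O(t^2)$. So for large $n$, the first two terms of (15) sum to at least
$$\Psi_n(\beta\Gamma\ell_0-\beta\iota/2)\ge\Psi_n(\beta\iota/2)\ge0,$$
by (9). For $-\beta$, they sum to at most $\Psi_n(-\beta\iota/2)\le0$.

The difference between these two bounds is at least $t^{-1}\rho(\beta t/4)$, which is at least $\beta/4+\pi/t$. The last term of (15) is negligible in comparison. Since $p_{\pm\beta}\in[p/2,1]$, eventually
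$$v_\beta-v_{-\beta}\ge\tfrac12\rho(\beta t/4).$$
By honesty and the total variation bound, $I_n$ contains both $v_\beta$ and $v_{-\beta}$ with $P$-probability at least $1-3\alpha-o(1)$.

*Part (ii).* Take $\ell=(\psi-P\psi)/\sigma$, which is uniformly bounded for large $n$. By Lemma 1(ii) with $Q=P$ and $k=k_n$, the right side of (15) equals
$$\beta\{\Lambda(a_\ell,b_\ell)+E[\ell f]\}+o(w)=\beta E[\ell\psi]+o(w)=\beta\sigma+o(\sigma).$$

Fix $\lambda'>\lambda$ and an integer $J$, and put $\beta_j=2\lambda'j$ for $j=1,\dots,J$. For large $n$ the events
$$E_j=\{v_{\beta_j}\in I_n,\ |I_n|\le2\lambda\sigma t/p\}$$
are disjoint. Honesty and the second-moment bound give $E_j$ probability at least $1-\alpha-o(1)$ under $P_{\beta_j}$.

The likelihood ratios $L_j$ are uniformly integrable. They satisfy $\log L_j=\beta_j\mathbb G_n\ell-\beta_j^2/2+o_p(1)$, with $\mathbb G_n\ell\to N(0,1)$ in law. Hence
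$$J(1-\alpha)\le\lim_nE\max_jL_j=\int\max_j\Phi'(x-\beta_j)\,dx=1+(J-1)\{2\Phi(\lambda')-1\}.$$
Letting $J\to\infty$ and then $\lambda'\downarrow\lambda$ gives $\lambda\ge z$. □
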